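\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Op}{\operatorname{Op}}

\begin{document}
\begin{frontmatter}

\title{A converse to the wave function method: prescribed densities as exact power spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The power spectrum of $\exp(iS/\tau)$ approximates the density of the derivative $S'$ as $\tau\to0$. We prove an exact converse on the line. Every smooth positive periodic density \emph{equals} the power spectrum of $\exp(iS_\tau/\tau)$ for a smooth convex phase $S_\tau$, for all $\tau$ outside a set whose measure near $0$ vanishes to infinite order. The modulus of the wave function can be prescribed as well, and $S_\tau$ lies within $O(\tau^2)$ of the optimal transport potential. Equivalently, for most small values of Planck's constant, free Schr\"odinger evolution on the circle carries any smooth positive density exactly to any other. A dense set of values of $\tau$ must in general be excluded. The proof is a Newton iteration whose linearization is a strongly kicked quantum rotor. Its small divisors are controlled by convex duality and by a deterministic resolvent bound.
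\end{abstract}
\end{frontmatter}

\section{Introduction}

Radar waveform design, beam shaping and phase-only holography all ask for a wave function with a given modulus and a given power spectrum. The stationary phase method supplies an approximate answer. \citet{GRB} showed that the normalized power spectrum of $\exp(iS/\tau)$ on an interval, integrated over small frequency bins, converges as $\tau\to0$ to the density of $S'$. They call this the \emph{wave function method}. It was extended to higher dimensions by \citet{GRC} and to sampled functions by \citet{GR}. Read backwards, it says that a density $P$ is approximately a power spectrum, since one can choose $S$ so that $S'$ has density $P$.

We ask whether the error can be removed altogether at a fixed $\tau>0$ by adjusting $S$. On a bounded interval it cannot. The power spectrum is then an entire function, so it differs from a general smooth $P$ on every frequency interval. We therefore work on the whole line, with periodic data. Let $\rho$ and $P$ be smooth, positive, $2\pi$-periodic functions of mean one. For a smooth real $S$ with $S(x)-x^2/2$ periodic, put
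\begin{equation}\label{eq:F}
F_\tau(u)=\frac1{\sqrt{2\pi\tau}}\int_{\R}\sqrt{\rho(x)}\exp\left(\frac{iS(x)}\tau\right)\exp\left(\frac{-iux}\tau\right)dx .
\end{equation}
This is a convergent improper integral. Theorem~\ref{thm:main} produces, for most small $\tau$, a phase $S=S_\tau$ with
\begin{equation}\label{eq:goal}
|F_\tau(u)|^2=P(u)\qquad\text{for every }u\in\R .
\end{equation}
No binning and no limit are involved. The case $\rho\equiv1$ is that of a pure phase, and after rescaling $x$, $u$ and $\tau$ it covers smooth positive $P$ of any period and any mean.

The following points locate the result.
\begin{itemize}
\item Approximate solutions have a long history. Stationary phase design goes back to \citet{Fowle}, and the iteration of \citet{GS} is the standard numerical tool. \citet{Swan} start that iteration from an optimal transport map, and note that no exact solution exists when both moduli have compact support. The polynomials of \citet{Kahane} are asymptotic solutions of a discrete version. \citet{IW} obtain exact solutions for any finite unitary matrix when both moduli are constant. We know of no earlier exact existence theorem for general smooth data.
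\item The densities need not be analytic, close to each other, or close to constant.
\item The question is one of existence. It should be distinguished from phase retrieval and Pauli's problem, where the two moduli are known to come from some wave function and uniqueness is at issue.
\end{itemize}

\subsection{Motivation from quantum mechanics}

Write $D=-i\partial_x$ and $U=\exp(-i\tau D^2/2)$. This is the free Schr\"odinger propagator at time one when Planck's constant is $\tau$, and its kernel on the line is $(2\pi i\tau)^{-1/2}e^{i(x-u)^2/2\tau}$. If $S=x^2/2+\tau\alpha$ and $\psi=\sqrt\rho\,e^{i\alpha}$, then $|F_\tau|=|U\psi|$. Thus (\ref{eq:goal}) asks for a state on the circle with
\begin{equation}\label{eq:two}
|\psi|^2=\rho,\qquad |U\psi|^2=P .
\end{equation}
For classical particles this two-point problem is solved by optimal transport, and for Brownian particles by the Schr\"odinger bridge \citep[see][]{Leonard}. For quantum particles it is the boundary value problem for the action of \citet{GM}; see also \citet{vR}. In that action the Fisher information has the opposite sign to the one in the bridge problem, and the convexity that gives existence there is lost. Corollary~\ref{cor:hydro} provides smooth solutions of the quantum problem.

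\section{Existence of approximate phases}

Let $\T=\R/2\pi\Z$. We write $\langle f,g\rangle=\frac1{2\pi}\int_\T\bar fg$ and $\|\cdot\|$ for the associated norm and operator norm. Let $e_k(x)=e^{ikx}$, and let $\Pi_N$ be the projection onto the frequencies $|k|\le N$. The space $C_b^\infty$ consists of the functions that are bounded together with all their derivatives. Set $a=\sqrt\rho$ and $b=\sqrt P$, so that $\|a\|=\|b\|=1$.

Let $G_\rho,G_P$ be primitives of $\rho,P$. For each constant $c$, the map $Y=G_P^{-1}(G_\rho+c)$ is increasing, transports $\rho$ to $P$, and has $Y(x)-x$ periodic. Exactly one $c$ makes the mean of $Y(x)-x$ vanish. Let $S_0$ be a primitive of that $Y$. It is the optimal transport potential on the circle \citep{CE}. The function $S_0$ and its Legendre transform have the form
\[
S_0(x)=\tfrac12x^2+\sigma_0(x),\qquad S_0^*(u)=\tfrac12u^2-\sigma_1(u),
\]
with $\sigma_0,\sigma_1$ smooth and periodic, and both are uniformly convex. Define
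\[
X=Y^{-1},\qquad Th=\sqrt{X'}\;h\circ X .
\]
The operator $T$ is unitary on $L^2(\T)$, and $Ta=b$. The duality gap
\begin{equation}\label{eq:Phi}
\Phi(x,u)=S_0(x)+S_0^*(u)-xu=\tfrac12(x-u)^2+\sigma_0(x)-\sigma_1(u)
\end{equation}
is comparable to $(x-X(u))^2$ and to $(u-Y(x))^2$.

For real periodic functions $\alpha,\beta$, define
\begin{equation}\label{eq:W}
W=e^{-i\beta}Ue^{i\alpha},\qquad E=Wa-b .
\end{equation}
Our aim is to make $E=0$.

\begin{lemma}{[}Expansion Lemma{]}\label{lem:exp}
For $h\in C_b^\infty(\R)$, the map $\tau\mapsto e^{-i\sigma_1/\tau}U(e^{i\sigma_0/\tau}h)$ extends to a smooth map $[0,1]\to C_b^\infty(\R)$. Each of its seminorms is controlled by finitely many derivatives of $h$. Its Taylor series at $0$ is $T\sum_j(i\tau)^jL_jh$, where the $L_j$ are differential operators with real periodic coefficients, $L_0=1$, and $L_1-\partial_x(2S_0'')^{-1}\partial_x$ is a multiplication operator.
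\end{lemma}

Let
\[
H=-\frac1a\,\partial_x\,\frac{a^2}{2S_0''}\,\partial_x\,\frac1a .
\]
This is a nonnegative elliptic operator on $\T$ whose kernel is spanned by $a$.

\begin{lemma}{[}Approximation Lemma{]}\label{lem:wkb}
For every $M\ge2$ there are real phases $\alpha^0,\beta^0$ for which $\|E\|=O(\tau^M)$ and $Wh=T(h-i\tau Hh)+O(\tau^2)$ for each smooth periodic $h$. The differences $\alpha^0-\sigma_0/\tau$ and $\beta^0-\sigma_1/\tau$ are polynomials in $\tau$ with smooth periodic coefficients and no constant term.
\end{lemma}

All lemmas are proved in \ref{app}.

\section{Unitary formulation of the linearized problem}

Fix $M$ and let $\tau$ range over $I=[\epsilon,2\epsilon]$, with $\epsilon$ sufficiently small. A pair of smooth real functions $(\alpha,\beta)$ on $I\times\T$ is \emph{admissible} if
\[
|\partial_\tau^i\partial_x^j(\alpha-\alpha^0)|+|\partial_\tau^i\partial_x^j(\beta-\beta^0)|\le\epsilon
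\qquad(i\le2,\ j\le20).
\]
Such a pair has $\|E\|=O(\epsilon)$. Constants, including those implied by $O(\cdot)$ and $\lesssim$, may depend on $\rho$, $P$ and fixed orders such as $M$. Unless stated otherwise, they do not depend on $\epsilon$, $\tau$, the admissible pair, or the frequency scale $N$ used below.

For an operator $B$, define $\overline Bh=\overline{B\bar h}$. The operators $\re B=(B+\overline B)/2$ and $\im B=(B-\overline B)/2i$ preserve real functions. Adding $p/a$ to $\alpha$ and $q/b$ to $\beta$ changes $E$ to approximately $E+iWp-iq$. The imaginary part can be removed by the choice of $q$, so the equation to solve is $(\im W)p=\re E$. Equivalently,
\begin{equation}\label{eq:lin}
(V-1)p=2i\,\overline W^{-1}\re E,\qquad
V=\overline W^{-1}W=e^{i\alpha}Ue^{-2i\beta}Ue^{i\alpha}.
\end{equation}
The operator $V$ is unitary, and
\begin{equation}\label{eq:Va}
\|Va-a\|=\|E-\bar E\|\le2\|E\| .
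\end{equation}
This approximate fixed vector reflects the freedom to add a constant to the phase. To move it away from the eigenvalue $1$, let $Q=\langle a,\cdot\rangle a$ and put
\[
\cV=Ve^{-i(\pi+\tau)Q}=V-(1+e^{-i\tau})VQ .
\]

\begin{lemma}{[}Monotonicity Lemma{]}\label{lem:mono}
There is $c>0$ such that, for every admissible pair, the symmetric operator $\cA=i\cV^{-1}\partial_\tau\cV$ satisfies $\langle v,\cA v\rangle\ge c\|v\|^2$ for all smooth $v$.
\end{lemma}

Write $V_{kl}=\langle e_k,Ve_l\rangle$. We call the frequencies $2\pi j/\tau$, $j\in\Z$, the \emph{cuts}. Although $V$ moves frequencies by amounts of order $1/\tau$, it moves very little across a cut.

\begin{lemma}{[}Flux Lemma{]}\label{lem:flux}
Uniformly over admissible pairs and $\tau\in I$,
\[
\mathfrak f:=\sup_{j\in\Z}\ \sum_{k<2\pi j/\tau\le l}\bigl(|V_{kl}|+|V_{lk}|\bigr)\longrightarrow0
\qquad\text{as }\epsilon\to0 .
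\]
\end{lemma}

The next two lemmas will convert small flux into decay of solutions. We denote the trace norm by $\|\cdot\|_{\rm tr}$.

\begin{lemma}{[}Resolvent Lemma{]}\label{lem:res}
Let $Z,\Delta$ be $n\times n$ matrices with $\|Z\|\le1$. There is $z$ with $|z|=1$ such that
\[
\|(z-Z-\Delta)^{-1}\|\le Cn\exp\|\Delta\|_{\rm tr},
\]
where $C$ is an absolute constant.
\end{lemma}

Define
\[
\cD_N=\{\tau\in I:\ \operatorname{dist}(j\tau/2\pi,\Z)<N^{-1/4}\text{ for some integer }1\le j\le N^{1/8}\}.
\]

\begin{lemma}{[}Recurrence Lemma{]}\label{lem:rec}
Let $N$ be large, $\tau\in I\setminus\cD_N$ and $|z|=1$. Every interval of length $\sqrt N$ contains an integer $m$ with $|e^{i\tau m}-1|\le N^{-1/60}$ and $|e^{i\tau m^2}-z|\le N^{-1/60}$.
\end{lemma}

\section{Equality of the prescribed density and the power spectrum}

\begin{theorem}\label{thm:main}
Let $\rho,P\in C^\infty(\T)$ be positive with mean one, and let $K\ge4$ be an integer. There are $C,\epsilon_0>0$ with the following property. For each $0<\epsilon<\epsilon_0$ there is a closed set $\mathcal T\subset[\epsilon,2\epsilon]$ with
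\[
\bigl|[\epsilon,2\epsilon]\setminus\mathcal T\bigr|\le\epsilon^K
\]
such that every $\tau\in\mathcal T$ admits a convex phase $S_\tau\in C^\infty(\R)$, with $S_\tau-S_0$ periodic, for which
\[
|F_\tau(u)|^2=P(u)\quad\text{for all }u\in\R,
\qquad \|S_\tau-S_0\|_{C^K}\le C\tau^2 .
\]
In particular, (\ref{eq:two}) has a smooth solution for every $\tau\in\mathcal T$.
\end{theorem}

The exceptional set cannot be dropped. In general the solvable values of $\tau$ contain no interval.

\begin{proposition}\label{prop:bad}
Suppose that $\rho-P$ is not a trigonometric polynomial. Then (\ref{eq:two}) has no solution in $L^2(\T)$ for a dense set of $\tau>0$. The set of $\tau$ for which it has a solution in $H^1(\T)$ is meagre.
\end{proposition}

\noindent\emph{Proof.} If $\tau=4\pi j/n$, then $U$ commutes with multiplication by $e_n$. This is a form of the Talbot effect \citep{BK}. Hence (\ref{eq:two}) forces $\hat\rho(n)=\hat P(n)$. That equality fails for infinitely many $n$, which gives the first assertion. The set of $\tau$ admitting a solution with $\|\psi\|_{H^1}\le R$ is closed by Rellich's theorem. It is therefore nowhere dense for each $R$. \qed

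\subsection{Brief exposition of the result}

When $\rho=P=1$, the linearized operator $\im W$ multiplies the $k$th Fourier coefficient by $-\sin(\tau k^2/2)$. A ripple in the phase creates two side bands, and at certain frequencies their effects on the power spectrum cancel. These small divisors are the reason why solvability to every order in $\tau$, given by Lemma~\ref{lem:wkb}, does not imply solvability.

For general data, $V$ is the evolution operator of a quantum rotor with kicks of size $1/\tau$. Newton's method needs two facts about it. First, $V-1$ must have a polynomially bounded inverse on frequencies up to $N$, apart from the direction $a$. This holds for most $\tau$ because the spectrum of $\cV$ turns in one direction as $\tau$ varies. The speed of turning is governed by the nonnegative gap (\ref{eq:Phi}), and this is where optimality of the transport is used.

Second, the inverse must not carry an error at low frequency up to frequency $N$. \citet{Bourgain} proved localization for the kicked rotor with weak kicks, which does not cover our situation. We need much less than localization. By the Flux and Resolvent Lemmas, a long window of frequencies is almost opaque for \emph{some} spectral parameter $z$. Translating the window by a suitable $m$ essentially multiplies its matrix by $e^{-i\tau m^2}$. The Recurrence Lemma then provides many translates that are opaque at the spectral parameter $1$.

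Several ingredients have precedents. Newton schemes with frequency truncation and removal of parameters originate with \citet{CW}, and \citet{BB} use monotonicity of eigenvalues in that setting. Lemma~\ref{lem:res} is in the spirit of the subharmonicity argument of \citet{Herman} and the commutator inequalities of \citet{Putnam}. The idea that occasional good windows obstruct transport appears in \citet{DT} and \citet{HJ}.

\subsection{Formal proof}

In Steps 1--3 we fix an admissible pair and a real number $N\ge\epsilon^{-10^5}$.

\medskip\noindent\textbf{Step 1: few values of $\tau$ are resonant.} Let
\[
\cB_N=\{\tau\in I:\ \|(\cV-1)v\|\le N^{-23}\text{ for some unit vector }v=\Pi_Nv\}.
\]
We claim that $\cB_N$ is covered by $O(N^8)$ intervals of length $2N^{-20}$.

Differentiating the product in (\ref{eq:lin}) gives $\|\partial_\tau^j\cV\,\Pi_N\|\lesssim N^{2j}$ for $j=1,2$. In particular the matrix $\Pi_N\cA\Pi_N$ has derivative $O(N^4)$. Suppose that $\tau_1,\dots,\tau_n\in\cB_N$ lie in an interval of length $N^{-7}$ and are $N^{-20}$-separated. Let $v_1,\dots,v_n$ be corresponding unit vectors. Then
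\[
\langle\cV(\tau_j)v_j,\cV(\tau_k)v_k\rangle=\langle v_j,v_k\rangle+O(N^{-23}).
\]
By Taylor's formula at $\tau_j$, the left side also equals
\[
\langle v_j,v_k\rangle-i(\tau_k-\tau_j)\langle v_j,\cA(\tau_j)v_k\rangle+O(N^4|\tau_k-\tau_j|^2).
\]
It follows that $\langle v_j,\cA(\tau_1)v_k\rangle=O(N^{-3})$ for $j\ne k$. The diagonal entries are at least $c$ by Lemma~\ref{lem:mono}. If $n$ were $\operatorname{rank}\Pi_N+1$, this matrix would be diagonally dominant, hence invertible, although the $v_j$ are linearly dependent. So $n\le2N+1$, and the claim follows.

Each integer $j$ in the definition of $\cD_N$ contributes measure $O(N^{-1/4})$, even after enlargement by $2N^{-20}$. Therefore
\begin{equation}\label{eq:meas}
\bigl|\{\tau\in I:\operatorname{dist}(\tau,\cB_N\cup\cD_N)\le2N^{-20}\}\bigr|\lesssim N^{-1/8}.
\end{equation}

\medskip\noindent\textbf{Step 2: opaque windows.} Fix $\tau\notin\cB_N\cup\cD_N$, and put
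\[
r=\lfloor N^{1/1000}\rfloor,\qquad \ell=r^2,\qquad
\eta=\sum_{|j|>r}\ \sup_{k-l=j}|V_{kl}| .
\]
Let $V^r$ be obtained from $V$ by deleting the entries with $|k-l|>r$, so that $\|V-V^r\|\le\eta$. By (\ref{eq:lin}), the sequence $j\mapsto\sup_{k-l=j}|V_{kl}|$ is dominated by the convolution of the absolute Fourier coefficients of $e^{i\alpha}$, $e^{-2i\beta}$ and $e^{i\alpha}$. Also $\sum_j(1+|j|)^\mu|\hat f(j)|\lesssim\|f\|_{C^{\mu+1}}$. Hence, for an integer $\mu\ge1$,
\begin{equation}\label{eq:eta}
\eta\lesssim r^{-\mu}\epsilon^{-3(\mu+1)}\lesssim r^{-\mu/2},
\end{equation}
with a constant depending on $\mu$ and on the $C^{\mu+1}(\T)$ norms of $\alpha-\alpha^0$ and $\beta-\beta^0$. In particular, admissibility gives $\eta\lesssim r^{-9}$.

For a set $J$ of frequencies, let $1_J$ be the corresponding projection and write $\|p\|_J=\|1_Jp\|$. Let $\cS=\{N/4\le|k|\le N\}$. We shall prove that for every $p\in L^2(\T)$,
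\begin{equation}\label{eq:comm}
\|[V,\Pi_{N/2}]p\|\lesssim N^{24}d+2^{-N^{1/3}}\|p\|,
\quad\text{where }d=\|(V-1)p\|_{\cS}+\eta\|p\| .
\end{equation}

Let $\nu=\lfloor\tau\ell/4\pi\rfloor$ and define the weight
\[
w(k)=25\log N\,\Bigl(1-\frac{|\lfloor\tau k/2\pi\rfloor|}{\nu}\Bigr)_+ .
\]
It changes only across $2\nu$ cuts, by $25\nu^{-1}\log N$ at each. It vanishes for $|k|\ge\ell-r$, and $|w(k)-w(l)|\le1$ when $|k-l|\le r$. In particular $e^{w(k)}\ge N^{25}/e$ for $|k|\le r$.

Consider the window matrices $Z_m=(V^r_{m+k,m+l})_{|k|,|l|\le\ell}$. The trace norm of a matrix is at most the sum of the moduli of its entries, and $|e^x-1|\le2|x|$ for $|x|\le1$. Thus
\[
\|e^wZ_0e^{-w}-\Pi_\ell V\Pi_\ell\|_{\rm tr}\le100\,\mathfrak f\log N+(2\ell+1)\eta .
\]
Since $\Pi_\ell V\Pi_\ell$ is a contraction, Lemmas~\ref{lem:res} and~\ref{lem:flux} give $z$ with $|z|=1$ and
\[
\|(z-e^wZ_0e^{-w})^{-1}\|\le C\ell N^{100\mathfrak f}\le\ell^2 .
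\]
Call $m$ \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:rec} for this $z$. We have
\[
e^{-imx}Ue^{imx}=e^{-i\tau m^2/2}e^{-i\tau mD}U,
\]
and for good $m$, $\|(e^{-i\tau mD}-1)h\|\le N^{-1/60}\|Dh\|$. Apply this to both factors $U$ in $V$. Each partial product of $V$, applied to $e_l$ with $|l|\le\ell$, has $H^1$ norm $O(\ell)$. So the entries of $e^{i\tau m^2}Z_m-Z_0$ are $O(\ell N^{-1/60})$. After conjugation by $e^w$, this band matrix has norm $O(r\ell N^{-1/60})=o(\ell^{-2})$. A Neumann series now gives
\begin{equation}\label{eq:window}
\|e^w(1-Z_m)^{-1}e^{-w}\|\le2\ell^2\qquad\text{for good }m .
\end{equation}

Let $m$ be good with $N/3\le|m|\le2N/3$. Applying $Z_m-1$ to the restriction of $p$ to $[m-\ell,m+\ell]$ gives the sum of two vectors. The first is the restriction of $(V^r-1)p$, of norm at most $d$. The second comes from the frequencies outside the window. It is supported where the weight vanishes, and has norm at most $2\|p\|_{[m-2\ell,m+2\ell]}$. By (\ref{eq:window}),
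\begin{equation}\label{eq:centre}
\|p\|_{[m-r,m+r]}\lesssim\ell^2\bigl(d+N^{-25}\|p\|_{[m-2\ell,m+2\ell]}\bigr).
\end{equation}

Next let $J\subset[N/3,2N/3]$ be an interval with good endpoints, and let $J^+$ be its $2\ell$-neighborhood. Since $a$ is smooth, $\|Q1_J\|=o(N^{-23})$. Since $\tau\notin\cB_N$, it follows that
\[
\|p\|_J\le2N^{23}\|(V-1)1_Jp\|\lesssim N^{23}\bigl(d+\|[V^r,1_J]p\|\bigr).
\]
The last commutator involves only the coefficients of $p$ within $r$ of the endpoints of $J$. So (\ref{eq:centre}) gives
\[
\|p\|_J\le N^{24}d+\tfrac12\|p\|_{J^+}.
\]
By Lemma~\ref{lem:rec} there is a chain of at least $N^{1/3}$ such intervals, all containing $[0.45N,0.55N]$, with $J_{i+1}^+\subset J_i$. Iteration along the chain yields
\[
\|p\|_{[0.45N,0.55N]}\le2N^{24}d+2^{-N^{1/3}}\|p\| .
\]
The same argument applies to negative frequencies. Since $[V^r,\Pi_{N/2}]p$ involves only the coefficients of $p$ in these two ranges, (\ref{eq:comm}) follows.

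\medskip\noindent\textbf{Step 3: one correction.} Put $\chi=1+10^{-5}$. Keep $\tau\notin\cB_N\cup\cD_N$, and assume in addition that
\begin{equation}\label{eq:high}
\|\partial_x^j\alpha\|_\infty+\|\partial_x^j\beta\|_\infty\le C_jN^{j/\chi}\qquad\text{for all }j\ge1,
\end{equation}
with fixed constants $C_j$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-j})$ for every $j$. The Fourier coefficients of $e^{i\alpha}$, $e^{i\beta}$, $a$ and $b$ with $|k|>N/100$ have absolute sum $O(N^{-\infty})$. Let $h=2i\,\overline W^{-1}\re E$. Then $E$, $h$ and $Va$ have norm $O(N^{-\infty})$ on $|k|\ge N/4$. Likewise $\|(1-\Pi_N)(\re W)\Pi_{N/2}\|=O(N^{-\infty})$.

Since $\cV$ is unitary and $\tau\notin\cB_N$, the matrix $\Gamma=\Pi_N(\cV-1)(\cV^*-1)\Pi_N$ is at least $N^{-46}$ on the range of $\Pi_N$. Define
\begin{equation}\label{eq:pq}
\begin{gathered}
\tilde p=(\cV^*-1)\Gamma^{-1}\Pi_Nh,\qquad p=\re\Pi_{N/2}\tilde p,\\
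q=\Pi_N\bigl((\re W)p+\im E\bigr).
\end{gathered}
\end{equation}
Then $\|\tilde p\|\le2N^{23}\|E\|$. The functions $p,q$ are real trigonometric polynomials of degree at most $N$, and
\begin{equation}\label{eq:size}
\|p\|_\infty+\|q\|_\infty\lesssim N^{24}\|E\| .
\end{equation}

By construction $\Pi_N(\cV-1)\tilde p=\Pi_Nh$. With $\gamma=(1+e^{-i\tau})\langle a,\tilde p\rangle$, this reads
\[
\Pi_N(V-1)\tilde p=\Pi_N(h+\gamma Va).
\]
Hence $\|(V-1)\tilde p\|_{\cS}=O(N^{-\infty})$, and (\ref{eq:comm}) gives
\begin{equation}\label{eq:almost}
(V-1)\Pi_{N/2}\tilde p=h+\gamma Va+O(N^{47}\eta\|E\|)+O(N^{-\infty})
\end{equation}
in $L^2$.

We now show that $\gamma$ is an error term. From $\|b+E\|=\|b\|$ we get $2\langle b,\re E\rangle=-\|E\|^2$. Therefore
\[
\langle a,h\rangle=2i\langle b+\bar E,\re E\rangle=O(\|E\|^2).
\]
Pair (\ref{eq:almost}) with $a$ and use (\ref{eq:Va}). The left side is $O(N^{23}\|E\|^2)$, and $\langle a,Va\rangle=1+O(\epsilon)$. Thus $\gamma=O(\delta)$, where
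\[
\delta=N^{48}(\eta+\|E\|)\|E\|+O(N^{-\infty}).
\]
Applying $\overline W/2i$ to (\ref{eq:almost}) and taking real parts, we obtain $(\im W)p=\re E+O(\delta)$. By the choice of $q$, it follows that $E+iWp-iq=O(\delta)$.

The corrected pair $(\alpha+p/a,\beta+q/b)$ has error
\[
E^+=e^{-iq/b}W(e^{ip/a}a)-b=E+iWp-iq+O\bigl(\|p\|_\infty^2+\|q\|_\infty^2+\|E\|^2\bigr).
\]
With (\ref{eq:size}), this gives
\begin{equation}\label{eq:newton}
\|E^+\|\lesssim N^{48}(\eta+\|E\|)\|E\|+O(N^{-\infty}).
\end{equation}

We also need a crude bound on the dependence on $\tau$. Put
\[
\Theta=1+\sup_{I\times\T}\bigl(|\partial_\tau^3\alpha|+|\partial_\tau^3\beta|\bigr).
\]
The formulas (\ref{eq:pq}) are smooth in $\tau$ off the closed set $\cB_N$. Differentiate them at most three times. A derivative of $U$ costs two $x$-derivatives, which are controlled by admissibility and by $\Pi_N$. Each factor $\Gamma^{-1}$ costs $N^{46}$. A third $\tau$-derivative of $\alpha$ or $\beta$ occurs at most once in a term, and then with no $x$-derivative. Hence, for an absolute exponent $A_1$,
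\begin{equation}\label{eq:crude}
\|\partial_\tau^ip\|_\infty+\|\partial_\tau^iq\|_\infty\lesssim N^{A_1}\Theta\qquad(i\le3).
\end{equation}

\medskip\noindent\textbf{Step 4: the iteration.} Put $A_2=(A_1+62)\chi/(\chi-1)$ and fix an integer $s\ge10^7+12A_2+2K$. Choose
\[
M=10^5Ks+1,\qquad N_0=\epsilon^{-10^5K},\qquad N_{n+1}=N_n^\chi .
\]
For small $\epsilon$ we have $N_{n+1}\ge2N_n$. We construct relatively open sets $\cO_0=\emptyset\subset\cO_1\subset\cdots\subset I$ and pairs
\[
(\alpha_n,\beta_n)=(\alpha^0,\beta^0)+\sum_{j<n}(p_j/a,\ q_j/b).
\]
Here $p_j,q_j$ are real trigonometric polynomials of degree at most $N_j$, smooth in $\tau\in I$. Write $E_n$ and $\Theta_n$ for the quantities attached to $(\alpha_n,\beta_n)$. The induction hypotheses at stage $n$ are:
\begin{enumerate}
\item[(i)] $\|E_n\|\le N_n^{-s}$ for $\tau\notin\cO_n$;
\item[(ii)] for $j<n$ and all $\tau\in I$, $\|p_j\|_\infty+\|q_j\|_\infty\le N_j^{25-s}$, and the first two $\tau$-derivatives of $p_j,q_j$ are bounded by $N_j^{-s/4}$;
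\item[(iii)] $\Theta_n\le N_0\prod_{j<n}N_j^{A_1+61}$.
\end{enumerate}
They hold for $n=0$ by Lemma~\ref{lem:wkb} and the choice of $M$.

Assume them at stage $n$. By (ii) and Bernstein's inequality, $(\alpha_n,\beta_n)$ is admissible. It satisfies (\ref{eq:high}) with $N=N_n$ and constants independent of $n$, since all earlier degrees, and $1/\epsilon$, are at most $N_n^{1/\chi}$. Its difference from $(\alpha^0,\beta^0)$ is bounded in $C^{\mu+1}(\T)$ for $\mu=\lfloor s/2\rfloor$. So (\ref{eq:eta}) gives $\eta\lesssim N_n^{1-s/4000}$.

Form $\cB_{N_n}$ with this pair. Let $\cO_{n+1}$ be the open $N_n^{-20}$-neighborhood in $I$ of $\cO_n\cup\cB_{N_n}\cup\cD_{N_n}$. Choose a smooth $\zeta:I\to[0,1]$ that vanishes near this union, equals $1$ outside $\cO_{n+1}$, and has $|\zeta^{(i)}|\lesssim N_n^{20i}$. Define $(p_n,q_n)=\zeta\cdot(p,q)$, with $p,q$ from (\ref{eq:pq}).

The first bound in (ii) follows from (\ref{eq:size}) and (i). Estimate (\ref{eq:crude}) gives (iii) at stage $n+1$. It also bounds the third $\tau$-derivatives of $p_n,q_n$ by $N_n^{A_2}$, because $\prod_{j\le n}N_j\le N_n^{\chi/(\chi-1)}$. On $I$ we have the interpolation inequality
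\[
\|f^{(i)}\|_\infty\lesssim\epsilon^{-i}\|f\|_\infty+\|f\|_\infty^{1-i/3}\|f'''\|_\infty^{i/3}\qquad(i=1,2).
\]
It bounds the first two derivatives by $O(N_n^{A_2+(25-s)/3})$, which is at most $N_n^{-s/4}$. Finally, for $\tau\notin\cO_{n+1}$, estimate (\ref{eq:newton}) and $s\ge10^7$ give
\begin{equation}\label{eq:gain}
\|E_{n+1}\|\lesssim N_n^{49-s-s/4000}\le N_{n+1}^{-(1+10^{-4})s}.
\end{equation}
For small $\epsilon$ this implies (i), and the induction is complete.

Let $\mathcal T=I\setminus\bigcup_n\cO_n$. Every removed point is within $2N_n^{-20}$ of $\cB_{N_n}\cup\cD_{N_n}$ for some $n$. By (\ref{eq:meas}), the removed set has measure $O(N_0^{-1/8})$, which is at most $\epsilon^K$. For $\tau\in\mathcal T$, the pairs converge in $C^K(\T)$ to a pair $(\alpha,\beta)$ with $E=0$ and $\|\alpha-\sigma_0/\tau\|_{C^K}\lesssim\tau$.

It remains to prove smoothness. Fix $\tau\in\mathcal T$ and allow constants to depend on it. Suppose that $\|E_n\|=O(N_n^{-s'})$ for some $s'\ge s$. By (\ref{eq:size}), the pairs are bounded in $C^{\mu+1}(\T)$ for $\mu=\lfloor s'/2\rfloor$. Then (\ref{eq:eta}) and (\ref{eq:newton}) give (\ref{eq:gain}) with $s'$ in place of $s$. Repeating this, we find that $\|E_n\|$ decays faster than every power of $N_n$. By (\ref{eq:size}) the pairs converge in $C^\infty(\T)$.

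The phase $S_\tau=x^2/2+\tau\alpha$ satisfies $|F_\tau|=|U(ae^{i\alpha})|=b$ and $\|S_\tau-S_0\|_{C^K}\lesssim\tau^2$. It is convex because $S_0$ is uniformly convex. \qed

\section{The two-point problem of quantum hydrodynamics}

The wave that joins the two densities has no zeros at intermediate times, so it also solves the problem in its fluid form.

\begin{corollary}\label{cor:hydro}
Let $\rho,P,\mathcal T$ be as in Theorem~\ref{thm:main}, with $\epsilon$ sufficiently small. For every $\tau\in\mathcal T$ there are smooth real functions $\varrho>0$ and $\varphi$ on $[0,1]\times\T$ such that
\[
\partial_t\varrho+\partial_x(\varrho\,\partial_x\varphi)=0,\qquad
\partial_t\varphi+\tfrac12(\partial_x\varphi)^2=\frac{\tau^2}2\,\frac{\partial_x^2\sqrt\varrho}{\sqrt\varrho},
\]
with $\varrho(0,\cdot)=\rho$ and $\varrho(1,\cdot)=P$.
\end{corollary}

\noindent\emph{Proof.} Let $\psi_t=e^{-it\tau D^2/2}(ae^{i\alpha})$. Apply Lemma~\ref{lem:exp} with $(t\sigma_0,t\tau)$ in place of $(\sigma_0,\tau)$ and with $h=ae^{i(\alpha-\sigma_0/\tau)}$. Its proof is uniform in $t\in(0,1]$, since the functions $x^2/2+t\sigma_0$ are uniformly convex. The first-order remainder uses only $\|h\|_{C^4}$. Thus $|\psi_t|=T_ta+O(\tau)$, where $T_t$ is the operator $T$ for the map $x+t\sigma_0'(x)$. The functions $T_ta$ are bounded below, so $\psi_t$ never vanishes. Its winding number is zero by continuity. Write $\psi_t=\sqrt\varrho\,e^{i\varphi/\tau}$ and separate real and imaginary parts in the Schr\"odinger equation. \qed

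\section{Discussion}

The wave function method identifies a power spectrum with a derivative density in the limit $\tau\to0$. For periodic data, Theorem~\ref{thm:main} shows that a change of order $\tau^2$ in the phase removes the whole discrepancy at most fixed values of $\tau$. Proposition~\ref{prop:bad} shows that the remaining obstruction is real, although it is invisible at every order of the stationary phase expansion. Unless $\rho-P$ is a trigonometric polynomial, the values of $\tau$ with a smooth solution form a meagre set that has density one at the origin.

We have not decided whether almost every small $\tau$ is solvable. Nor does the proof cover densities that vanish, or higher dimensions. Step~2 uses the fact that a single cut separates the frequency line, and a different argument would be needed on $\Z^d$.

\appendix
\section{Proofs of the lemmas}\label{app}

We use two elementary facts. First, if $f$ is real, $c\le f''\le C$ and $|f'''|\le C$, then
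\begin{equation}\label{eq:vdc}
\Bigl|\int_\R e^{if/\tau}G\,dx\Bigr|\lesssim\sqrt\tau\,\|G\|_{C^2}\qquad(0<\tau\le1),
\end{equation}
with a constant depending only on $c,C$. To see this, apply van der Corput's lemma within unit distance of the critical point $x_0$. Elsewhere integrate by parts twice, using $|f'(x)|\ge c|x-x_0|$.

Second, consider $y(x,u)=\operatorname{sgn}(x-X(u))\sqrt{2\Phi(x,u)}$. It is smooth by Taylor's formula and invariant under $(x,u)\mapsto(x+2\pi,u+2\pi)$. By (\ref{eq:Phi}), $y-(x-u)\in C_b^\infty(\R^2)$. Both
\[
y_x=\frac{Y(x)-u}{y}\qquad\text{and}\qquad -y_u=\frac{x-X(u)}{y}
\]
lie between positive constants. In particular, $y$ can replace $x$ as a coordinate.

\bigskip\noindent\emph{1. Proof of the Expansion Lemma}\\
The function in the lemma equals
\[
(2\pi i\tau)^{-1/2}\int_\R e^{iy^2/2\tau}G(y,u)\,dy=\bigl(e^{i\tau\partial_y^2/2}G\bigr)(0,u),
\quad G=h(x(y,u))\frac{\partial x}{\partial y}\in C_b^\infty .
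\]
A $\tau$-derivative replaces $G$ by $i\partial_y^2G/2$, and a $u$-derivative replaces it by $\partial_uG$. So (\ref{eq:vdc}) bounds all derivatives uniformly. By stationary phase, the limit as $\tau\to0$ is $G(0,u)$. Hence the Taylor series is $\sum_j(i\tau/2)^j\partial_y^{2j}G(0,u)/j!$.

At $y=0$ we have $\partial x/\partial y=S_0''(X)^{-1/2}=\sqrt{X'}$. This gives $L_0=1$ and shows that $L_1$ is a real second-order operator with leading coefficient $(2S_0'')^{-1}$. Unitarity on $L^2(\T)$, at first order in $\tau$, makes $L_1$ symmetric. This determines its first-order coefficient as stated. \qed

\bigskip\noindent\emph{2. Proof of the Approximation Lemma}\\
Start with $\alpha=\sigma_0/\tau$ and $\beta=\sigma_1/\tau+\tau(L_1a/a)\circ X$. Since $L_1-(L_1a)/a=-H$, Lemma~\ref{lem:exp} gives an expansion $T^{-1}W=1-i\tau H+\cdots$ in differential operators. Since $Ha=0$, we have $E=O(\tau^2)$.

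Suppose that $T^{-1}E=\tau^j(f+ig)+O(\tau^{j+1})$, with $j\ge2$ and $f,g$ real and smooth. The identity $2\langle b,\re E\rangle=-\|E\|^2$ gives $\langle a,f\rangle=0$. So $Hp=-f$ has a smooth real solution $p$. Put $\theta=\tau^{j-1}p/a$, add $\theta$ to $\alpha$, and add $(\theta+\tau^jg/a)\circ X$ to $\beta$. Then $T^{-1}W$ becomes
\[
e^{-i\tau^jg/a}e^{-i\theta}T^{-1}We^{i\theta}
=T^{-1}W+\tau[H,\theta]-i\tau^jg/a+O(\tau^{j+1}).
\]
Applied to $a$, the two new terms give $\tau^j(Hp-ig)$, which cancels the leading error. The terms of order $0$ and $1$ are unchanged. Induction on $j$ finishes the proof. \qed

\bigskip\noindent\emph{3. Proof of the Monotonicity Lemma}\\
First take $(\alpha,\beta)=(\alpha^0,\beta^0)$, and let $A=iW^{-1}\partial_\tau W$. Direct differentiation gives
\begin{align*}
A&=\tfrac12e^{-i\alpha}D^2e^{i\alpha}-\partial_\tau\alpha+W^{-1}(\partial_\tau\beta)W\\
&=\tau^{-2}e^{-i\alpha}\bigl(\tfrac12\tau^2D^2+\sigma_0-U^{-1}\sigma_1U\bigr)e^{i\alpha}+O(1),
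\end{align*}
with the error in operator norm. Let $\Op$ denote Weyl quantization on $\T$ with parameter $\tau$. On Fourier modes one checks that $U^{-1}e^{ijx}U=\Op(e^{ij(x+\xi)})$. So the operator in parentheses is exactly $\Op(\Phi(x,x+\xi))$.

The symbol $\Phi(x,x+\xi)$ is $(\xi-\sigma_0'(x))^2$ times a smooth function bounded below by a positive constant. Hence, for small $c_1>0$,
\[
\Phi(x,x+\xi)=c_1(\xi-\sigma_0')^2+\bigl(c_2\xi+f(x,\xi)\bigr)^2,\qquad c_2=\sqrt{1/2-c_1},
\]
with $f$ real, smooth and periodic in $x$. Expanding the square root for large $|\xi|$ in (\ref{eq:Phi}) shows that $f\in C_b^\infty$.

For such a symbol, $\|\Op(f)^2-\Op(f^2)\|=O(\tau^2)$. This follows from the Weyl product formula, whose first-order term $\{f,f\}$ vanishes, and the $L^2$ boundedness theorem \citep[Chapters 4 and 5]{Zworski}. Symmetrized products with $\tau D$ are quantized exactly. Therefore
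\[
\Op(\Phi(x,x+\xi))\ge c_1(\tau D-\sigma_0')^2-C\tau^2 .
\]
Since $e^{-i\alpha}(\tau D-\sigma_0')e^{i\alpha}=\tau D+O(\tau^2)$, we obtain
\begin{equation}\label{eq:garding}
A\ge\tfrac12c_1D^2-C .
\end{equation}

For fixed smooth $h$, Lemmas~\ref{lem:exp} and~\ref{lem:wkb} give $i\partial_\tau Wh\to THh$ as $\tau\to0$. The unitaries $W$ converge strongly to the unitary $T$, so $Ah\to Hh$. We claim that
\begin{equation}\label{eq:pos}
A+\tfrac12Q\ge c
\end{equation}
for some $c>0$ and all small $\tau$. Otherwise there are smooth unit vectors $v_\tau$, along a sequence $\tau\to0$, with $\limsup\langle v_\tau,(A+Q/2)v_\tau\rangle\le0$. By (\ref{eq:garding}) they are bounded in $H^1$. A subsequence converges in $L^2$ to a unit vector $v\in H^1$. For smooth $h$, apply $A\ge-C$ to $v_\tau-h$ to get
\[
\liminf\langle v_\tau,Av_\tau\rangle\ge2\re\langle v,Hh\rangle-\langle h,Hh\rangle-C\|v-h\|^2 .
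\]
Letting $h\to v$ in $H^1$ gives $\|H^{1/2}v\|^2+\frac12|\langle a,v\rangle|^2\le0$. This is impossible, since $\ker H$ is spanned by $a$.

For a general admissible pair, $A$ is conjugated by $e^{i(\alpha-\alpha^0)}$ and changed by an operator of norm $O(\epsilon)$. This conjugation changes $Q$ by $O(\epsilon)$. So (\ref{eq:pos}) persists with a smaller $c$, and it also holds for $\overline A$ because $a$ is real. Finally, $i\partial_\tau V=VA+\overline AV$, and hence
\[
\cA=e^{i(\pi+\tau)Q}\bigl(A+V^{-1}\overline AV+Q\bigr)e^{-i(\pi+\tau)Q}.
\]
By (\ref{eq:Va}), $V^{-1}QV=Q+O(\epsilon)$. The operator in parentheses is therefore at least $2c-O(\epsilon)$. \qed

\bigskip\noindent\emph{4. Proof of the Flux Lemma}\\
Let $W$ and $V$ act on functions on $\R$. For real $\kappa,\lambda$ with $\kappa-\lambda\in\Z$, define $W(\kappa,\lambda)=\langle e_\kappa,We_\lambda\rangle$, and define $V(\kappa,\lambda)$ likewise. The integrands are periodic, and these numbers have modulus at most one.

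Fix $j\in\Z$. For $k\in\Z$, the ratio of $e^{-i\tau k^2/2}$ to $e^{-i\tau(k-2\pi j/\tau)^2/2}$ does not depend on $k$. Consequently
\[
|V_{kl}|=|V(k-2\pi j/\tau,\ l-2\pi j/\tau)| .
\]
It thus suffices to prove two assertions:
\begin{enumerate}
\item[(a)] $|V(\kappa,\lambda)|\lesssim(1+|\kappa|+|\lambda|)^{-6}$ when $\kappa\lambda\le0$;
\item[(b)] $V(\kappa,\lambda)\to0$ as $\epsilon\to0$, uniformly for bounded $\kappa\ne\lambda$.
\end{enumerate}

For (b), Lemma~\ref{lem:exp} and admissibility give $We_\lambda\to Te_\lambda$ and $\overline We_\kappa\to Te_\kappa$, uniformly for bounded frequencies. Hence
\[
V(\kappa,\lambda)=\langle\overline We_\kappa,We_\lambda\rangle\longrightarrow\langle e_\kappa,e_\lambda\rangle=0 .
\]

For (a), write
\[
W(\kappa,\lambda)=\frac{(2\pi i\tau)^{-1/2}}{2\pi}\int_0^{2\pi}\!\!\int_\R
e^{i\Phi(x,u)/\tau}e^{i(\lambda x-\kappa u)}G(x,u)\,dx\,du,
\]
where $G=e^{i(\alpha-\sigma_0/\tau)(x)}e^{-i(\beta-\sigma_1/\tau)(u)}$ is bounded in $C^{20}$. The function $g=-y_u/y_x$ belongs to $C_b^\infty$ and takes values in some interval $[1/C_0,C_0]$. The vector field $\partial_u+g\partial_x$ annihilates $\Phi$, and multiplies $e^{i(\lambda x-\kappa u)}$ by $i(g\lambda-\kappa)$.

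Suppose that $\kappa\lambda\le0$ or that $|\lambda|\ge2C_0|\kappa|$. Then $|g\lambda-\kappa|\gtrsim|\kappa|+|\lambda|$. If $|\kappa|+|\lambda|\ge1$, integrate by parts eight times with this field. Boundary terms in $u$ cancel by periodicity, and the manipulation is justified by a smooth cutoff in $x-u$ that is afterwards removed. The resulting amplitude has $C^2$ norm $O((|\kappa|+|\lambda|)^{-8})$. The phase $\Phi+\tau\lambda x$ has second $x$-derivative $S_0''$, so (\ref{eq:vdc}) applies uniformly. In both cases, therefore,
\begin{equation}\label{eq:Wdecay}
|W(\kappa,\lambda)|\lesssim(1+|\kappa|+|\lambda|)^{-8}.
\end{equation}

Now let $\kappa\lambda\le0$. We have
\[
V(\kappa,\lambda)=\sum_{\mu\in\lambda+\Z}W(-\mu,-\kappa)\,W(\mu,\lambda).
\]
For each $\mu$, either $\mu\lambda\le0$ or $\mu\kappa\le0$. The two cases are symmetric, so take the first. Then (\ref{eq:Wdecay}) applies to the second factor. Either it also applies to the first factor, or $|\kappa|<2C_0|\mu|$. In both events the product is
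\[
O\bigl((1+|\mu|)^{-2}(1+|\kappa|+|\lambda|)^{-6}\bigr).
\]
Summing over $\mu$ proves (a). \qed

\bigskip\noindent\emph{5. Proof of the Resolvent Lemma}\\
For a matrix $B$ with eigenvalues $\lambda_j$, Jensen's formula gives
\[
\mathcal M(B):=\frac1{2\pi}\int_0^{2\pi}\log|\det(e^{i\theta}-B)|\,d\theta=\sum_j\log^+|\lambda_j|\ge0 .
\]
Let $B=Z+\Delta$, and take an orthonormal basis $(f_j)$ in which $B$ is triangular. Then $|\lambda_j|\le1+|\langle f_j,\Delta f_j\rangle|$, so $\mathcal M(B)\le\|\Delta\|_{\rm tr}$.

Write $R(z)=(z-B)^{-1}$. For unit vectors $v,v'$ we have
\[
\det(z-B-v'v^*)=\det(z-B)\,\bigl(1-v^*R(z)v'\bigr).
\]
Apply the upper bound for $\mathcal M$ to $B+v'v^*$ and the lower bound to $B$. The mean of $\log|1-v^*R(z)v'|$ over the unit circle is then at most $\|\Delta\|_{\rm tr}+1$.

Now take $v,v'$ independent and uniform on the unit sphere of $\mathbb C^n$. Averaging over the phase of $v'$ turns $\log|1-v^*Rv'|$ into $\log^+|v^*Rv'|$. The singular value decomposition gives
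\[
\mathbb E\log|v^*Rv'|\ge\log\|R\|+2\,\mathbb E\log|v_1|=\log\|R\|-\sum_{j=1}^{n-1}\frac1j .
\]
So the mean of $\log\|R(z)\|$ is at most $\|\Delta\|_{\rm tr}+\log n+2$. At some $z$ the value does not exceed the mean. \qed

\bigskip\noindent\emph{6. Proof of the Recurrence Lemma}\\
Put $\omega=\tau/2\pi$, $L=\sqrt N$ and $J=\lfloor L^{1/12}\rfloor$. The hypothesis says that $\operatorname{dist}(j\omega,\Z)\ge L^{-1/2}$ for $1\le j\le L^{1/4}$. For integers $(j_1,j_2)\ne(0,0)$ with $|j_1|,|j_2|\le J$, let
\[
\Sigma=\sum_me^{2\pi i\omega(j_1m+j_2m^2)},
\]
summed over the given interval. If $j_2=0$, then $|\Sigma|\lesssim L^{1/2}$. Otherwise Weyl differencing gives
\[
|\Sigma|^2\lesssim\sum_{|n|\le L}\min\bigl(L,\ \operatorname{dist}(2j_2n\omega,\Z)^{-1}\bigr).
\]
Two distinct integers $n$ for which this distance is less than $L^{-1/2}/2$ differ by more than $L^{1/4}/2J$. Hence $|\Sigma|^2\lesssim JL^{7/4}$, and in all cases $|\Sigma|/L\lesssim L^{-1/12}$.

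By the Erd\H os--Tur\'an--Koksma inequality \citep{KN}, the discrepancy of the points $(\omega m,\omega m^2)$ modulo $1$, with respect to boxes, is
\[
O\bigl(J^{-1}+\log^2J\,\max|\Sigma|/L\bigr)=O(N^{-1/24}\log^2N).
\]
The required conditions define a box of area comparable to $N^{-1/30}$. For large $N$ this exceeds the discrepancy, so the box contains one of the points. \qed

\end{document}
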